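# A short proof of existence, uniqueness and consistency for the ideal joint hypothesis in multi-source domain adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract** Redko, Habrard and Sebban (2019) measure the adaptability of a multi-source problem by the value of a Wasserstein barycenter problem. Their main theorem asserts that the minimizers of its empirical, true and population versions exist, are unique and converge to one another, and its proof rests on the general theory of barycenters. In this paper, we give a direct proof. Existence and both limits follow from one elementary inequality, obtained by moving the distant mass of a hypothesis to a base point. Uniqueness needs neither duality nor Brenier's theorem. We also prove that the empirical minimizer is almost surely unique, a case that the original argument does not cover. Examples show which qualifications the printed statement requires.

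**Keywords** Domain adaptation · Wasserstein barycenter · Learning theory

## 1 Introduction

Generalization bounds for domain adaptation (DA) contain a term $\lambda$, the error of the best hypothesis on the source and target domains together (Ben-David et al. 2010). Redko et al. (2019) identified this ideal joint hypothesis, for a suitable error function, with a Wasserstein barycenter (Agueh and Carlier 2011). Their Theorem 2, on which the rest of their analysis is built, states its existence, uniqueness and consistency.

Existence and consistency are imported there from Le Gouic and Loubes (2017). That proof selects pointwise barycenters measurably, solves a multi-marginal problem, and passes to weak limits by the theorems of Prokhorov and Skorokhod. A separate lemma (their Lemma 14) then turns weak convergence into Wasserstein convergence. Existence alone has a shorter known proof by tightness and lower semicontinuity; see, e.g., Cheng (2026, Theorem 3.3). For consistency, the later general treatments known to us still extract a weak limit, identify it and upgrade the convergence (Kroshnin 2017, Theorem 2.15; Jaffe 2024, conditions (W1)–(W3)). Uniqueness is imported from Boissard et al. (2015). The criterion used requires an input with a density, so it does not apply to the empirical problem, whose inputs are discrete.

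The contributions of this paper are as follows: (1) we replace the weak-limit argument by a three-line estimate that gives compactness directly in the Wasserstein distance; (2) we prove uniqueness from first principles, including the empirical case; (3) we derive a finite-sample inequality by convexity. No result on barycenters is assumed.

Taken word for word, the printed theorem is false, and we read it with four qualifications. Uniqueness, which refers to Lebesgue densities, is meant for the Euclidean distance. Empirical uniqueness and consistency are meant almost surely. The samples must represent the measures being estimated. Finally, the largest weight must tend to zero as the number of domains grows. None of these can simply be dropped. Existence and consistency are proved on all the geodesic spaces of the original statement, bounded or not.

Section 2 fixes the setting. Section 3 proves four deterministic lemmas, from which Sect. 4 deduces the theorem before turning to finite samples. Section 5 justifies the qualifications by examples, and Sect. 6 concludes.

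## 2 Preliminary knowledge

In this section, we list the standard facts that we use and define the quantities under study.

### 2.1 Optimal transport and Wasserstein distance

Let $(\Omega,c)$ be a metric space whose closed balls are compact. This covers every locally compact geodesic space, by the Hopf–Rinow theorem (Burago et al. 2001, Theorem 2.5.28). As in Le Gouic and Loubes (2017), geodesic spaces are complete by definition. We call $\Omega$ *Euclidean* if it is a closed convex subset of $\mathbb R^d$ and $c(x,y)=\|x-y\|$ is the Euclidean distance.

Fix $o\in\Omega$ and write $|x|=c(x,o)$. On the set $\mathcal P_2(\Omega)$ of probability measures with finite second moment, let

$$W_2^2(h,f)=\inf_{\gamma\in\Pi(h,f)}\int c(x,y)^2\,d\gamma(x,y),$$

where $\Pi(h,f)$ is the set of couplings. The main proof uses only the following facts about optimal transport (Villani 2009, Theorems 4.1 and 6.18, Remark 6.19): the infimum is attained, and $(\mathcal P_2(\Omega),W_2)$ is a complete separable metric space, which is compact if $\Omega$ is.

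For a probability distribution $\mathbb P$ on $\mathcal P_2(\Omega)$, put

$$J_{\mathbb P}(h)=\int W_2^2(h,f)\,d\mathbb P(f),\qquad t_R(f)=\int_{|x|>R}|x|^2\,df(x),\qquad T_{\mathbb P}(R)=\int t_R(f)\,d\mathbb P(f).$$

We always assume $J_{\mathbb P}(\delta_o)<\infty$, since otherwise $J_{\mathbb P}$ is identically infinite. Then $T_{\mathbb P}(R)\to0$ as $R\to\infty$ by dominated convergence. The function $\sqrt{J_{\mathbb P}}$ is 1-Lipschitz by the triangle and Minkowski inequalities.

### 2.2 Domain adaptation

There are $N$ source domains and one target domain. Their normalized labeling functions $f_1,\dots,f_{N+1}\in\mathcal P_2(\Omega)$ are independent copies of a random measure $f_{\boldsymbol\theta}$ with distribution $\mathbb P_g$. The parametric form of $\mathbb P_g$ will play no role.

Domain $i$ has a marginal distribution $\mu_i$ and a raw labeling function $w_i:\Omega\to[0,1]$, with $Z_i=\int w_i\,d\mu_i>0$. Given the domains, we observe mutually independent points $X_{ia}\sim\mu_i$, $1\le a\le n_i$. The true and empirical labeling measures are

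$$f_i=\frac{w_i\,\mu_i}{Z_i},\qquad \hat f_i=\frac{\sum_a w_i(X_{ia})\,\delta_{X_{ia}}}{\sum_a w_i(X_{ia})},\tag{1}$$

with $\hat f_i=\delta_o$ if the denominator vanishes. The first identity says that the sample represents $f_i$. It covers the Lebesgue normalization of Redko et al. when $\mu_i$ is uniform, as well as direct sampling from $f_i$ (take $w_i\equiv1$). All statements about samples are conditional on the domains.

For nonnegative weights $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_{N+1})$ with sum one, let

$$\hat J(h)=\sum_i\alpha_iW_2^2(h,\hat f_i),\qquad J(h)=\sum_i\alpha_iW_2^2(h,f_i).$$

Both are of the form $J_{\mathbb P}$. The infima of $\hat J$, $J$ and $J_{\mathbb P_g}$ over $\mathcal P_2(\Omega)$ are denoted by $\hat\lambda_{\boldsymbol\alpha}$, $\lambda_{\boldsymbol\alpha}$ and $\lambda_{\mathbb P_g}$.

## 3 Ideal joint hypothesis as a Wasserstein barycenter

### 3.1 Truncating a hypothesis

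Let $h^R$ be obtained from $h$ by moving all the mass of $\{|x|>R\}$ to $o$. The key observation is that a good hypothesis is close to its truncation, because otherwise truncating would improve it too much.

**Lemma 1** *For all $h\in\mathcal P_2(\Omega)$ and $R>0$,*

$$W_2^2(h,h^{4R})\le 2\big(J_{\mathbb P}(h)-\inf J_{\mathbb P}\big)+4\,T_{\mathbb P}(R).$$

*Proof* Let $f\in\mathcal P_2(\Omega)$ and let $\gamma\in\Pi(h,f)$ be optimal. Then

$$\begin{aligned}
W_2^2(h,f)-W_2^2(h^{4R},f)&\ge\int_{|x|>4R}\big(c(x,y)^2-|y|^2\big)\,d\gamma&&(2)\\
&\ge\int_{|x|>4R}\big(|x|^2-2|x||y|\big)\,d\gamma&&(3)\\
&\ge\tfrac12\,t_{4R}(h)-2\,t_R(f).&&(4)
\end{aligned}$$

Here (2) holds because truncating the first coordinate of $\gamma$ gives a coupling of $h^{4R}$ and $f$, and (3) because $c(x,y)\ge\big||x|-|y|\big|$. For (4), the term $2|x||y|$ is at most $\frac12|x|^2$ when $|y|\le R<|x|/4$, and at most $\frac12|x|^2+2|y|^2$ always. Now integrate with respect to $\mathbb P$, and use $J_{\mathbb P}(h^{4R})\ge\inf J_{\mathbb P}$ and $W_2^2(h,h^{4R})\le t_{4R}(h)$. □

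With this estimate, the familiar argument for compact $\Omega$ (see, e.g., Bigot and Klein 2018) works in general.

**Lemma 2** *Suppose that $J_{\mathbb P_k}\to J_{\mathbb P}$ on a dense set and that $T_{\mathbb P_k}(R)\to T_{\mathbb P}(R)$ for every integer $R\ge1$. If $J_{\mathbb P_k}(h_k)-\inf J_{\mathbb P_k}\to0$, then $(h_k)$ is relatively compact for $W_2$, its limit points minimize $J_{\mathbb P}$, and $\inf J_{\mathbb P_k}\to\inf J_{\mathbb P}$.*

*Proof* Given $\varepsilon>0$, choose an integer $R$ with $4T_{\mathbb P}(R)<\varepsilon^2$. By Lemma 1, all but finitely many $h_k$ lie within $\varepsilon$ of the compact set of probability measures on $\{|x|\le4R\}$. So $(h_k)$ is totally bounded, hence relatively compact.

The functions $\sqrt{J_{\mathbb P_k}}$ are 1-Lipschitz, so they converge everywhere to $\sqrt{J_{\mathbb P}}$. For the same reason, along any subsequence with $h_k\to h$,

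$$J_{\mathbb P}(h)=\lim J_{\mathbb P_k}(h_k)=\lim\big(\inf J_{\mathbb P_k}\big)\le\lim J_{\mathbb P_k}(h')=J_{\mathbb P}(h')\quad\text{for all }h'.$$

Every subsequence has such a further subsequence, which gives the last claim. □

These two lemmas already contain Theorems 2 and 3 of Le Gouic and Loubes (2017) for $W_2$. Indeed, if $\mathbb P_k\to\mathbb P$ in the Wasserstein distance over $\mathcal P_2(\Omega)$, then $\sqrt{J_{\mathbb P_k}}\to\sqrt{J_{\mathbb P}}$ uniformly by the triangle inequality. Barycenters of the $\mathbb P_k$ thus form a minimizing sequence for $J_{\mathbb P}$, and Lemma 2 applies with the constant sequence $\mathbb P$.

Related localizations have been used before. Projection onto a convex set confines Euclidean barycenters (Panaretos and Zemel 2020), and Kroshnin (2017) cuts off transport plans to upgrade weak convergence. In Lemma 1, the truncated measure serves as a competitor, and no weak limit is taken.

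### 3.2 Labeling measures with a density

The next lemma is known. Averaging two optimal couplings is the usual route to it (Álvarez-Esteban et al. 2011; Pass 2013), normally followed by Brenier's theorem. It is enough to know that a monotone set is almost everywhere a graph, a classical fact (Zarantonello 1973; see Cuesta and Matrán 1989 for its use in transport) that we prove on the way.

**Lemma 3** *If $\Omega$ is Euclidean and $\mathbb P$-almost every $f$ has a Lebesgue density, then $J_{\mathbb P}$ has at most one minimizer.*

*Proof* Let $h_0,h_1$ be minimizers and $h=\frac12(h_0+h_1)$. For any $f$, take optimal $\gamma_j\in\Pi(f,h_j)$. The coupling $\gamma=\frac12(\gamma_0+\gamma_1)$ shows that

$$W_2^2(f,h)\le\tfrac12W_2^2(f,h_0)+\tfrac12W_2^2(f,h_1).$$

By minimality, equality holds for $\mathbb P$-almost every $f$. Fix such an $f$ with a density. Then $\gamma$ is optimal, and its support $\Gamma$ satisfies

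$$\langle x-x',y-y'\rangle\ge0\qquad\text{for }(x,y),(x',y')\in\Gamma.\tag{5}$$

Otherwise the inner product is negative throughout two neighborhoods of these points. Let $(X,Y)$ and $(X',Y')$ be independent, with law $\gamma$ conditioned on each neighborhood. Replacing a small mass $m$ of each by $(X,Y')$ and $(X',Y)$ preserves the marginals and changes the cost by $2m\,\mathbb E\langle X-X',Y-Y'\rangle<0$, a contradiction.

For $k\le d$ and rational $q$, let $A_{k,q}$ be the set of $x$ for which there are $(x,y),(x,y')\in\Gamma$ with $y_k<q<y'_k$. It is $\sigma$-compact. It meets each line parallel to the $k$th axis at most once: if it contained $x$ and $x+te_k$ with $t>0$, a partner of $x$ above $q$ and a partner of $x+te_k$ below $q$ would violate (5). By Fubini's theorem, each $A_{k,q}$ is null. Hence $f$-almost every $x$ has at most one partner in $\Gamma$.

Both $\gamma_j$ are carried by $\Gamma$ and have first marginal $f$. So for every closed $B$,

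$$h_0(B)=f\{x:(x,y)\in\Gamma\text{ for some }y\in B\}=h_1(B).\qquad\square$$

### 3.3 Finitely supported labeling measures

Here the problem is a linear program (Agueh and Carlier 2011; Anderes et al. 2016). For two marginals, generic uniqueness of its solution is known (Klatt et al. 2022; Tanguy et al. 2025, Sect. 4.3). With three or more there is an obstacle: distinct plans can share all their pairwise marginals, and then have equal cost wherever the atoms lie. A minimal-support argument removes it. We have not found the resulting statement in the literature.

**Lemma 4** *Let $\Omega$ be Euclidean. Fix sizes $n_1,\dots,n_m$ and positive weights $\alpha_1,\dots,\alpha_m$ with sum one. For Lebesgue almost every array $x=(x_{ia})_{i\le m,\,a\le n_i}$ of points of $\Omega$, and for all probability vectors $p_1,\dots,p_m$ simultaneously, the function*

$$F(h)=\sum_i\alpha_iW_2^2\Big(h,\sum_a p_{ia}\delta_{x_{ia}}\Big)$$

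*has at most one minimizer.*

*Proof* For a tuple $j=(j_1,\dots,j_m)$ of indices, put

$$\bar x_j=\sum_i\alpha_ix_{ij_i},\qquad C_j=\sum_{i<k}\alpha_i\alpha_k\|x_{ij_i}-x_{kj_k}\|^2,$$

so that $\sum_i\alpha_i\|y-x_{ij_i}\|^2=C_j+\|y-\bar x_j\|^2$ for all $y$. A *plan* is a law $\pi$ of $j$ with marginals $p_1,\dots,p_m$. For any plan, the law $h_\pi$ of $\bar x_j$ satisfies $F(h_\pi)\le\langle C,\pi\rangle$. Conversely, draw $Y\sim h$ and then, given $Y$, indices $j_i$ with laws $p_i$ such that each $(Y,x_{ij_i})$ is an optimal coupling. This yields a plan with $F(h)=\langle C,\pi\rangle+\mathbb E\|Y-\bar x_j\|^2$. Thus every minimizer is $h_\pi$ for a plan minimizing $\langle C,\pi\rangle$.

Suppose there are two such plans $\pi\ne\pi'$, and let $S$ be the support of their average. Call a signed measure $z$ on tuples *balanced* if $z(j_i=a)=0$ for all $i,a$. A balanced $z$ supported in $S$ has $\langle C,z\rangle=0$, since $\frac12(\pi+\pi')\pm\varepsilon z$ are plans for small $\varepsilon$. After expanding the squares, this reads

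$$\sum_{i<k}\alpha_i\alpha_k\sum_{a,b}z(j_i=a,\,j_k=b)\,\langle x_{ia},x_{kb}\rangle=0.\tag{6}$$

The balanced measures supported in $S$ include $\pi-\pi'$ and are defined by linear equations with integer coefficients. So some nonzero one has integer entries; choose such a $z$ with smallest support. Its total mass is zero, so its support contains two tuples, one with $j_i=a$ and one with $j_i\ne a$, for some $i,a$.

By minimality, the restriction of $z$ to $\{j_i=a\}$ is not balanced. Hence $z(j_i=a,\,j_k=b)\ne0$ for some $k,b$, and $k\ne i$ because $z$ is balanced. The left side of (6) is therefore a nonzero polynomial in $x$. There are countably many integer $z$, so $x$ lies in a null set that does not depend on the $p_i$. □

If $n_i=1$, the coefficients involving $x_{i1}$ in (6) vanish. Such an atom may therefore be fixed anywhere.

## 4 Analysis of $\lambda_{\boldsymbol\alpha}$

### 4.1 Uniqueness and existence

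We can now prove Theorem 2 of Redko et al. (2019).

**Theorem 1** *Let $(\Omega,c)$ be a separable locally compact geodesic space, or any metric space with compact closed balls. In the setting of Sect. 2.2:*

1. *For all $N$, $\boldsymbol\alpha$ and samples, $\hat J$, $J$ and $J_{\mathbb P_g}$ have minimizers $\hat h^*$, $h^*$ and $h^*_{\mathbb P_g}$.*
2. *If $\Omega$ is Euclidean and every $f_\theta$ has a Lebesgue density, then $h^*$ and $h^*_{\mathbb P_g}$ are unique, and $\hat h^*$ is almost surely unique.*
3. *For fixed $N$ and $\boldsymbol\alpha$, almost surely $W_2(\hat h^*,\arg\min J)\to0$ and $\hat\lambda_{\boldsymbol\alpha}\to\lambda_{\boldsymbol\alpha}$ as $\min_in_i\to\infty$.*
4. *If $N\to\infty$ with deterministic weights such that $\max_i\alpha_i\to0$, then $W_2(h^*,\arg\min J_{\mathbb P_g})\to0$ and $\lambda_{\boldsymbol\alpha}\to\lambda_{\mathbb P_g}$ in probability. For uniform weights, the convergence is almost sure.*

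*Statements 3 and 4 hold for any measurable choice of minimizers. When the limiting minimizer is unique, as in statement 2, they give $W_2^2(\hat h^*,h^*)\to0$ and $W_2^2(h^*,h^*_{\mathbb P_g})\to0$.*

*Proof* **1.** Apply Lemma 2 to a minimizing sequence, with $\mathbb P_k=\mathbb P$.

**2.** Lemma 3 covers $h^*$ and $h^*_{\mathbb P_g}$. For $\hat h^*$, discard the domains with $\alpha_i=0$ and condition on which sample points have positive weight. These points are independent, and they have densities because $\mu_i=(Z_i/w_i)f_i$ on $\{w_i>0\}$. Lemma 4 applies, and the remark after it covers any $\hat f_i=\delta_o$.

**3.** Apply the strong law of large numbers to the numerator and denominator in (1). For each $f_i$-integrable $\varphi$, it gives $\int\varphi\,d\hat f_i\to\int\varphi\,df_i$ almost surely. In particular, $t_R(\hat f_i)\to t_R(f_i)$ for all integers $R$.

Given a rational $\varepsilon>0$, choose a measurable $q:\Omega\to\Omega$ with finite range and $\int c(x,q(x))^2df_i<\varepsilon^2$: send a large ball to a finite net and its complement to $o$. Then

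$$W_2(\hat f_i,f_i)\le\Big(\int c(x,q(x))^2\,d\hat f_i\Big)^{1/2}+W_2(q_\#\hat f_i,q_\#f_i)+\varepsilon.$$

Almost surely, the first term is eventually below $\varepsilon$, and the second tends to zero because finitely many masses converge. So $W_2(\hat f_i,f_i)\to0$. By Minkowski's inequality, for every $h$,

$$\Big|\hat J(h)^{1/2}-J(h)^{1/2}\Big|\le\Big(\sum_i\alpha_iW_2^2(\hat f_i,f_i)\Big)^{1/2}.\tag{7}$$

Both hypotheses of Lemma 2 therefore hold almost surely.

**4.** For $\mathbb P_N=\sum_i\alpha_i\delta_{f_i}$, the hypotheses of Lemma 2 are countably many limits $\sum_i\alpha_i\xi_i\to\mathbb E\xi_1$. Here $\xi_i$ is $t_R(f_i)$ with $R$ an integer, or $W_2^2(h,f_i)$ with $h$ in a countable dense set. These variables are i.i.d., nonnegative and integrable, so the strong law settles the case of uniform weights. For general weights, cutting $\xi_i$ at level $M$ and bounding the variance gives

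$$\mathbb E\Big|\sum_i\alpha_i\xi_i-\mathbb E\xi_1\Big|\le M\big(\max_i\alpha_i\big)^{1/2}+2\,\mathbb E(\xi_1-M)_+.$$

Each limit thus holds in probability. By a diagonal argument, every subsequence has a further subsequence along which all of them hold almost surely. Lemma 2 applies along it, which proves convergence in probability. □

### 4.2 Finite-sample inequalities

Theorems 3–5 of Redko et al. (2019) bound $\lambda_{\boldsymbol\alpha}$ by $\hat\lambda_{\boldsymbol\alpha}$ plus a nonnegative remainder. The proof of the first, from which the others are derived, evaluates $h^*$ and $\hat h^*$ against the same labeling measures. If $\hat\lambda_{\boldsymbol\alpha}$ is accordingly read as $J(\hat h^*)$, the bounds hold with no remainder, since $\lambda_{\boldsymbol\alpha}=\min J$.

With $\hat\lambda_{\boldsymbol\alpha}$ as defined, their Theorem 3 can fail with positive probability (Sect. 5). For every sample, (7) bounds $|\hat\lambda_{\boldsymbol\alpha}^{1/2}-\lambda_{\boldsymbol\alpha}^{1/2}|$ instead. In expectation, we have the following dimension-free bound.

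**Theorem 2** *If $\Omega$ has finite diameter $D$, then*

$$\lambda_{\boldsymbol\alpha}\le\mathbb E\hat\lambda_{\boldsymbol\alpha}+D^2\sum_i\alpha_i\,\frac{1-Z_i}{n_iZ_i}.$$

*Proof* For a Borel set $B$, symmetry, the bound $w_i\le1$ and Jensen's inequality give

$$\mathbb E\hat f_i(B)\ge n_i\,\mathbb E\,\frac{w_i(X_{i1})\mathbf 1_B(X_{i1})}{1+\sum_{a\ge2}w_i(X_{ia})}\ge\frac{n_iZ_i}{1+(n_i-1)Z_i}\,f_i(B)=(1-\varepsilon_i)f_i(B),$$

where $0\le\varepsilon_i\le(1-Z_i)/(n_iZ_i)$. Fix $\eta>0$. Let $h$ be the first element of a fixed dense sequence with $\hat J(h)<\hat\lambda_{\boldsymbol\alpha}+\eta$; this choice is measurable. Then

$$\begin{aligned}
\lambda_{\boldsymbol\alpha}\le J(\mathbb Eh)&\le\sum_i\alpha_iW_2^2(\mathbb Eh,\mathbb E\hat f_i)+D^2\sum_i\alpha_i\varepsilon_i&&(8)\\
&\le\mathbb E\hat J(h)+D^2\sum_i\alpha_i\varepsilon_i.&&(9)
\end{aligned}$$

For (8), take an optimal coupling of $\mathbb Eh$ and $\mathbb E\hat f_i$, keep a part of it with second marginal $(1-\varepsilon_i)f_i$, and send the remaining mass to $\varepsilon_if_i$ at cost at most $D^2\varepsilon_i$. Inequality (9) is the convexity of the optimal cost: $W_2^2(\mathbb Eh,\mathbb Ef)\le\mathbb EW_2^2(h,f)$ for random probability measures $h,f$ (Villani 2009, Theorem 4.8). Let $\eta\to0$. □

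Under direct sampling, $Z_i=1$ and $\lambda_{\boldsymbol\alpha}\le\mathbb E\hat\lambda_{\boldsymbol\alpha}$. This is the familiar upward bias of empirical transport costs. In that model, the three bounds of Redko et al. therefore hold in expectation without their remainders.

## 5 Illustrative examples

The first four examples concern the qualifications made in Sect. 1, and the last concerns Sect. 4.2. Where two domains appear, they have equal weights; duplicating one and splitting its weight gives $N\ge2$.

**Uniqueness depends on the metric** Give $\mathbb R^2$ the maximum norm, which is geodesic. Let $f_1$ be uniform on $[0,1]^2$ and let $f_2$ be its translate by $(2,0)$. Comparing means gives $W_2(f_1,f_2)=2$, so $J\ge1$ by the triangle inequality. Every translate of $f_1$ by $(1,t)$ with $|t|\le1$ attains this value.

**Some samples have several minimizers** In the Euclidean plane, let $\hat f_1$ be uniform on $\{\pm(1,0)\}$ and $\hat f_2$ on $\{\pm(0,1)\}$. All plans have the same cost. The uniform measures on $\{\pm(\frac12,\frac12)\}$ and on $\{\pm(\frac12,-\frac12)\}$ both minimize $\hat J$.

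**The sample must represent the labeling measure** On $[0,1]$, let all labeling functions equal one and normalize them against Lebesgue measure, so that $h^*$ is uniform on $[0,1]$. If every $\mu_i$ is uniform on $[0,\frac12]$, the first identity in (1) fails. Then $\hat h^*$ is supported in $[0,\frac12]$ and cannot converge to $h^*$.

**The weights must spread out** If $\boldsymbol\alpha=(0,\dots,0,1)$, then $h^*=f_{N+1}$. Its law is $\mathbb P_g$ for every $N$, so it does not converge to a fixed measure unless $\mathbb P_g$ is a point mass.

**A vanishing deterministic remainder cannot serve for every sample** On $[0,1]$, take uniform marginals and positive, nonproportional $w_1,w_2$, so that $\lambda_{\boldsymbol\alpha}>0$. The remainder in Theorem 3 of Redko et al. is $\sqrt2\,\mathbb EW_2(h^*,\hat h^*)$. It tends to zero by Theorem 1 and bounded convergence. Yet for all sample sizes and all $\varepsilon>0$, every point falls in $[0,\varepsilon]$ with positive probability, and then $\hat\lambda_{\boldsymbol\alpha}\le\varepsilon^2$.

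## 6 Conclusions and future perspectives

Existence and consistency of the ideal joint hypothesis follow from comparing a hypothesis with its truncation and applying the scalar law of large numbers. Uniqueness follows from monotonicity along lines when the labeling measures have densities, and from a minimal-support argument when they are empirical.

Two questions remain. Lemma 1 controls the tail of a near-minimizer but gives no rate for its distance to the minimizer, and one may ask which assumptions on the domains would supply such a rate. Lemma 4 uses the pairwise form of the quadratic Euclidean cost, and we do not know how far it extends to other costs.

## References

Agueh, M., & Carlier, G. (2011). Barycenters in the Wasserstein space. *SIAM Journal on Mathematical Analysis*, *43*(2), 904–924.

Álvarez-Esteban, P. C., del Barrio, E., Cuesta-Albertos, J. A., & Matrán, C. (2011). Uniqueness and approximate computation of optimal incomplete transportation plans. *Annales de l'Institut Henri Poincaré B*, *47*(2), 358–375.

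Anderes, E., Borgwardt, S., & Miller, J. (2016). Discrete Wasserstein barycenters: Optimal transport for discrete data. *Mathematical Methods of Operations Research*, *84*, 389–409.

Ben-David, S., Blitzer, J., Crammer, K., Kulesza, A., Pereira, F., & Vaughan, J. (2010). A theory of learning from different domains. *Machine Learning*, *79*, 151–175.

Bigot, J., & Klein, T. (2018). Characterization of barycenters in the Wasserstein space by averaging optimal transport maps. *ESAIM: Probability and Statistics*, *22*, 35–57.

Boissard, E., Le Gouic, T., & Loubes, J.-M. (2015). Distribution's template estimate with Wasserstein metrics. *Bernoulli*, *21*(2), 740–759.

Burago, D., Burago, Y., & Ivanov, S. (2001). *A course in metric geometry*. American Mathematical Society.

Cheng, Z. (2026). Quotient Wasserstein barycenters: Existence, consistency, and joint optimization formulation. arXiv:2612.47780.

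Cuesta, J. A., & Matrán, C. (1989). Notes on the Wasserstein metric in Hilbert spaces. *Annals of Probability*, *17*(3), 1264–1276.

Jaffe, A. Q. (2024). Fréchet means in infinite dimensions. arXiv:2410.17214.

Klatt, M., Munk, A., & Zemel, Y. (2022). Limit laws for empirical optimal solutions in random linear programs. *Annals of Operations Research*, *315*, 251–278.

Kroshnin, A. (2017). Fréchet barycenters in the Monge–Kantorovich spaces. arXiv:1702.05740.

Le Gouic, T., & Loubes, J.-M. (2017). Existence and consistency of Wasserstein barycenters. *Probability Theory and Related Fields*, *168*, 901–917.

Panaretos, V. M., & Zemel, Y. (2020). *An invitation to statistics in Wasserstein space*. Springer.

Pass, B. (2013). Optimal transportation with infinitely many marginals. *Journal of Functional Analysis*, *264*(4), 947–963.

Redko, I., Habrard, A., & Sebban, M. (2019). On the analysis of adaptability in multi-source domain adaptation. *Machine Learning*, *108*, 1635–1652.

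Tanguy, E., Delon, J., & Gozlan, N. (2025). Computing barycentres of measures for generic transport costs. arXiv:2501.04016.

Villani, C. (2009). *Optimal transport: Old and new*. Springer.

Zarantonello, E. H. (1973). Dense single-valuedness of monotone operators. *Israel Journal of Mathematics*, *15*, 158–166.
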